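# Nested iterations for piecewise linear systems with M-matrices: a short proof of finite termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brugnano and Casulli proposed a nested iteration for the system $\max[l,\min(u,x)]+Tx=b$ of order $n$, where $T$ is either a Stieltjes matrix or an irreducible singular symmetric M-matrix with a compatible right-hand side. Its finite termination is proved here from one invariant: each linear system met along the way has a subsolution and a supersolution. This single fact makes the system nonsingular and locates its solution. The published bound of $n(n+1)/2$ linear solves is recovered in the singular case. In the Stieltjes case it is too small by one, and the extra solve can occur only if no component of the solution lies between its bounds. Both resulting bounds are attained for every $n$.

**Key words.** piecewise linear systems, nested iterations, M-matrices, sub- and supersolutions, finite termination

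**AMS subject classifications.** 65H10, 90C33, 90C53

## 1. Introduction

This note concerns the system

$$F(x):=\max[l,\min(u,x)]+Tx-b=0, \tag{1}$$

where $l,u,b\in\mathbb R^n$ and $l\le u$. Maxima, minima and inequalities are understood entrywise, and $\gneqq$ means "$\ge$ and not equal". A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. As in [3], the matrix $T$ is symmetric positive semidefinite and has one of two properties:

**T1.** $T$ is Stieltjes.

**T2.** The null space of $T$ is spanned by a vector $v>0$, and $T+D$ is Stieltjes whenever $D\gneqq O$ is diagonal.

Call a diagonal matrix *binary* if its diagonal entries are 0 or 1. Let $P(x)$ be the binary matrix with ones where $x_i\ge l_i$, and $Q(x)$ the one with ones where $x_i>u_i$. Both are nondecreasing in $x$, and $Q(x)\le P(x)$. For binary $P$ and $Q$, consider the affine map

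$$G_{P,Q}(x)=l+P(x-l)-Q(x-u)+Tx-b,$$

whose linear part is $P-Q+T$, together with the two defects

$$\alpha_P(x)=[P(x)-P](x-l),\qquad \beta_Q(x)=[Q(x)-Q](x-u).$$

Since $F(x)=G_{P(x),Q(x)}(x)$, one has

$$F=G_{P,Q}+\alpha_P-\beta_Q. \tag{2}$$

Two known elementary facts will be needed. Their proofs are included.

**Lemma 1.** *(i) For binary $P$ and $Q$, one has $\alpha_P\ge0$ and $\beta_Q\ge0$. (ii) If $M$ is Stieltjes and $Md\ge0$, then $d\ge0$.*

*Proof.* (i) The $i$th diagonal entry of $P(x)-P$ can be $1$ only if $x_i\ge l_i$, and $-1$ only if $x_i<l_i$. The argument for $\beta_Q$ is the same.

(ii) Write $d=d_+-d_-$, with $d_\pm\ge0$ of disjoint supports. Then $d_-^TMd_-=d_-^TMd_+-d_-^TMd\le0$, so $d_-=0$. ∎

System (1) models flows in confined-unconfined aquifers. Brugnano and Casulli [3] introduced a nested iteration for it and proved its finite termination, following their treatment of a single bound in [2] (see also [4]). Casulli and Zanolli [5, 6] extended the nested scheme to more general nonlinearities. The scheme is also a form of Hoffman–Karp policy iteration [7], which was analyzed for max-min and double obstacle problems in [1]. That analysis assumes that all the matrices involved are monotone, hence invertible, which fails under T2. For a single obstacle, upper and lower bounds linear in $n$ are given in [9].

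The proof in [3] first shows that the iteration is well defined under T2. This takes a double induction, with a separate first cycle and three degenerate cases, each settled by a mass balance. The argument is then adapted to T1, and a second monotonicity computation leads to the count.

Here a single induction over the linear solves does all of this. Its invariant is a bracket made of a subsolution and a supersolution, and each step replaces one end of the bracket by the new iterate. Such brackets are a classical tool for monotone iterations [8], and the monotonicity of the iterates and the idea of counting the ones in $P$ and $Q$ are already in [3]. The simplification is that *the bracket also proves nonsingularity*, so that the degenerate cases never arise.

One correction to the statement is unavoidable. Theorem 2 of [3] gives the bound $n(n+1)/2$ under both T1 and T2. Take, however,

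$$n=1,\qquad T=1,\qquad l=0,\qquad u=1,\qquad b=3.$$

The first iterate is $3/2$, and a second step is needed to reach the solution $x=2$. Theorem 1 below proves the published statement under T2, and under T1 whenever some component of the solution lies between its bounds. In the remaining case it proves the bound $n(n+1)/2+1$, which is best possible.

Section 2 contains the proof, and section 3 briefly treats uniqueness. Examples attaining the bounds are given in section 4, and section 5 concludes.

## 2. Existence of a solution

When $T$ satisfies T2, it is assumed, as in [3], that

$$v^Tl\le v^Tb\le v^Tu. \tag{3}$$

The method of [3] can be written as one loop, with outer counter $k$ and inner counter $\nu$. A *step* is one linear solve.

> **Algorithm 1.** Set $P=I$, $Q=O$, $k=\nu=1$, and repeat the following.
>
> Solve $G_{P,Q}(x)=0$.
>
> (a) If $\alpha_P(x)\neq0$, set $P\leftarrow P(x)$ and $\nu\leftarrow\nu+1$.
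>
> (b) If $\alpha_P(x)=0$ and $\beta_Q(x)\ne0$, set $P\leftarrow I$, $Q\leftarrow Q(x)$, $k\leftarrow k+1$, and $\nu\leftarrow1$.
>
> (c) If $\alpha_P(x)=\beta_Q(x)=0$, return $x$.

In the notation of [3], step $(k,\nu)$ uses $P=P^{k,\nu-1}$ and $Q=Q^{k-1}$ and computes $x^{k,\nu}$. The iterates and the exit tests are unchanged. The loop limits $k,\nu\le n$ imposed there are omitted, since bounds on the counters will be proved.

The first bracket comes from the following lemma.

**Lemma 2.** *Let $T$ satisfy T1, or T2 and (3). Then there are $z^0\le l$ and $w^0>u$ such that $F(z^0)\le0\le F(w^0)$.*

*Proof.* There are vectors $v,y,c$ with

$$v>0,\qquad Tv\ge0,\qquad l\le y\le u,\qquad y+Tc=b.$$

Under T1, take $y=l$ and solve $Tv=e:=(1,\dots,1)^T$. Then $v\ge0$ by Lemma 1(ii), and $v_i=0$ would give $(Tv)_i\le0$. Under T2, take the null vector $v$, and use (3) to choose $y$ on the segment from $l$ to $u$ with $v^Ty=v^Tb$. Then $b-y\in v^\perp=\operatorname{range}(T)$.

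For large $t>0$ one has $z^0:=c-tv\le l$ and $w^0:=c+tv>u$, and hence

$$F(z^0)=l-y-tTv\le0\le u-y+tTv=F(w^0).\qquad ∎$$

**Theorem 1.** *Let $T$ satisfy T1, or T2 and (3). Then every matrix $P-Q+T$ met by Algorithm 1 is Stieltjes, and the algorithm returns a solution $x$ of (1).*

*It takes at most $n(n+1)/2$ steps, all with $k,\nu\le n$, unless $T$ satisfies T1 and no index $i$ has $l_i\le x_i\le u_i$. In that case it takes at most $n(n+1)/2+1$ steps, all with $k,\nu\le n+1$.*

*Proof.* Say that $(z,w)$ *brackets* $(P,Q)$ if

$$Q=Q(z)\le P(w)=P,\qquad F(z)\le0\le G_{P,Q}(w), \tag{4}$$

and $F(z)$ and $G_{P,Q}(w)$ are not both zero. We show by induction that the pair $(P,Q)$ of every step has a bracket. By (2),

$$G_{I,Q}(w^0)=F(w^0)+\beta_Q(w^0)\ge0\quad\text{for every binary }Q. \tag{5}$$

Since $\beta_O(w^0)=w^0-u>0$, the initial pair $(I,O)$ is bracketed by $(z^0,w^0)$.

Now let $(z,w)$ bracket $(P,Q)$, and put $G=G_{P,Q}$ and $M=P-Q+T$. Since $\beta_Q(z)=0$, identity (2) gives $G(z)\le F(z)\le0$, and so

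$$M(w-z)=G(w)-G(z)\gneqq0.$$

Under T2 this forces $P\ne Q$, because $v^TT=0$ and $v>0$. Thus $M$ is Stieltjes under either hypothesis, and $G$ has a unique zero $x$. From $G(z)\le G(x)\le G(w)$ and Lemma 1(ii) one obtains $z\le x\le w$, whence

$$Q\le Q(x)\le P(x)\le P. \tag{6}$$

There are three outcomes.

- In case (a), $G_{P(x),Q}(x)=\alpha_P(x)\gneqq0$, so $(z,x)$ brackets the new pair $(P(x),Q)$.
- In case (b), $-F(x)=\beta_Q(x)\gneqq0$ by (2), so by (5) $(x,w^0)$ brackets the new pair $(I,Q(x))$.
- In case (c), $F(x)=0$ by (2).

This completes the induction.

By (6), case (a) strictly lowers the rank of $P$ and case (b) strictly raises the rank of $Q$. Hence step $(k,\nu)$ has $\operatorname{rank}P\le n-(\nu-1)$ and $\operatorname{rank}Q\ge k-1$, so that

$$0\le\operatorname{rank}P-\operatorname{rank}Q\le n+2-k-\nu.$$

A step with $P\neq Q$ therefore has $k+\nu\le n+1$. There are $n(n+1)/2$ such labels $(k,\nu)$, and none is used twice. A step with $P=Q$ has $k+\nu\le n+2$ and can occur only under T1. For such a step (6) gives $Q=Q(x)=P(x)=P$, so it is the last step and no $x_i$ lies in $[l_i,u_i]$. ∎

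*Remark 1.* The proof in [3] allows $n-\operatorname{rank}Q$ steps for an inner cycle. This number bounds the changes of $P$, but the cycle has one more step than it has changes. The discrepancy matters only if $P$ reaches $Q$, which is impossible under T2. Under T1, the loop limits in [3] should be raised to $n+1$.

**Corollary 1.** *Under T2, system (1) is solvable if and only if (3) holds.*

*Proof.* Theorem 1 gives sufficiency. Conversely, a solution satisfies $v^Tb=v^T\max[l,\min(u,x)]$, which lies between $v^Tl$ and $v^Tu$. ∎

### 2.1. The dual algorithm

Algorithm 2 of [3] exchanges the two loops. From the same initial pair, it sets $Q\leftarrow Q(x)$ if $\beta_Q(x)\ne0$. Otherwise it sets $(P,Q)\leftarrow(P(x),O)$ if $\alpha_P(x)\neq0$, and stops if both defects vanish. Consider the substitution

$$(x,l,u,b,P,Q)\mapsto(-x,\,-u,\,-l,\,-b,\,I-Q,\,I-P).$$

It sends $(P(x),Q(x))$ to $(I-Q(x),I-P(x))$, changes the signs of $F$ and $G_{P,Q}$, and exchanges $\alpha$ and $\beta$. It preserves (3) and the initial pair. Thus Algorithm 2 is Algorithm 1 applied to the reflected problem, and Theorem 1 holds for it as well.

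## 3. Uniqueness of the solution

For completeness, the uniqueness theorems of [3] are derived here by the standard argument for monotone operators.

**Theorem 2.** *Under T1 or T2, any two solutions of (1) differ by a null vector of $T$. The solution is unique under T1. Under T2, a solution $x$ is the only one if $l_i<x_i<u_i$ for some $i$.*

*Proof.* Put $\varphi(x)=\max[l,\min(u,x)]$. For two solutions $x$ and $y$,

$$(x-y)^T[\varphi(x)-\varphi(y)]+(x-y)^TT(x-y)=0.$$

Both terms are nonnegative, so $T(x-y)=0$, and then $\varphi(x)=\varphi(y)$ by (1). Under T1 it follows that $x=y$. Under T2, $x-y$ is a multiple of $v>0$. If $l_i<x_i<u_i$, then $\varphi(x)=\varphi(y)$ forces $x_i=y_i$, so this multiple is zero. ∎

## 4. Worst-case flows in a row of cells

The following examples play no part in the proof of Theorem 1. They show that neither of its bounds can be lowered.

Consider $n$ full cells in a row, with a source in the first and a sink in the last. Let $e_i$ be the unit vectors and $S=\sum_{i<n}(e_i-e_{i+1})(e_i-e_{i+1})^T$ the Laplacian of the path. Set

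$$l=0,\qquad u=e,\qquad b=e+(n+\theta)e_1-ne_n,\qquad T=\varepsilon S+\delta I.$$

**Theorem 3.** *Let $n\ge1$, and let $\varepsilon>0$ be small enough.*

1. *For $\theta=\delta=0$, T2 and (3) hold, and Algorithm 1 takes exactly $n(n+1)/2$ steps.*
2. *For $\theta=1$ and $\delta>0$ small enough, T1 holds, and Algorithm 1 takes exactly $n(n+1)/2+1$ steps.*

*Proof.* The matrix $S$ is positive semidefinite, has nonpositive off-diagonal entries, and has null space spanned by $e$. Moreover, $e^Tb=n+\theta$. This gives the stated hypotheses, with $v=e$ in part 1.

Let $P_m$ be the binary matrix with ones in the positions $i\le m$, and $Q_k$ the one with ones in the positions $i<k$. For $1\le k\le m\le n$, consider the nonsingular system $G_{P_m,Q_k}(x)=0$, at first with $\delta=0$. If $k=m$, summing all its equations gives

$$x_k=n+1+\theta-k. \tag{7}$$

If $k<m$, add the equations $i<k$ to the $k$th, and the equations $i>m$ to the $m$th. The result is

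$$(I+\varepsilon S')(x_k,\dots,x_m)^T=(n+1+\theta,\;1,\dots,1,\;1-m)^T,$$

where $S'$ is the path Laplacian of order $m-k+1$. Hence, for small $\varepsilon$ and all $k<m$,

$$x_k,\dots,x_{m-1}>0>x_m. \tag{8}$$

When $\theta=1$, (7) gives $x_k>1$ for every $k=m$. By continuity, this inequality and (8) persist for small $\delta>0$.

Now run Algorithm 1, which starts from $(P_n,Q_1)$. At a step with pair $(P_m,Q_k)$, (6) shows that $P(x)$ and $Q(x)$ agree with $P_m$ and $Q_k$ outside the positions $k,\dots,m$. If $k<m$, then by (8) case (a) leads to $(P_{m-1},Q_k)$. If $k=m$ and $x_k>1$, case (b) leads to $(P_n,Q_{k+1})$. Since $x_k>1$ whenever $k=m<n$, all $n(n+1)/2$ pairs with $k\le m$ are visited, ending with $k=m=n$.

At that step, $x_n=1$ in part 1, and the algorithm stops. In part 2, $x_n>1$, so one more step is taken, and by Theorem 1 it is the last. ∎

## 5. Conclusions

Under T1, or under T2 and (3), the nested iteration of [3] can be read as a bracketing method. One invariant shows that its linear systems are nonsingular and that their solutions are ordered, and a rank count then gives termination. The worst-case number of linear solves is exactly $n(n+1)/2$ under T2 and (3), and exactly $n(n+1)/2+1$ under T1.

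## References

[1] O. Bokanowski, S. Maroso, and H. Zidani, *Some convergence results for Howard's algorithm*, SIAM J. Numer. Anal., 47 (2009), pp. 3001–3026.

[2] L. Brugnano and V. Casulli, *Iterative solution of piecewise linear systems*, SIAM J. Sci. Comput., 30 (2008), pp. 463–472.

[3] L. Brugnano and V. Casulli, *Iterative solution of piecewise linear systems and applications to flows in porous media*, SIAM J. Sci. Comput., 31 (2009), pp. 1858–1873.

[4] L. Brugnano and A. Sestini, *Iterative solution of piecewise linear systems for the numerical solution of obstacle problems*, arXiv:0912.3222, 2009.

[5] V. Casulli and P. Zanolli, *A nested Newton-type algorithm for finite volume methods solving Richards' equation in mixed form*, SIAM J. Sci. Comput., 32 (2010), pp. 2255–2273.

[6] V. Casulli and P. Zanolli, *Iterative solutions of mildly nonlinear systems*, J. Comput. Appl. Math., 236 (2012), pp. 3937–3947.

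[7] A. J. Hoffman and R. M. Karp, *On nonterminating stochastic games*, Management Sci., 12 (1966), pp. 359–370.

[8] J. M. Ortega and W. C. Rheinboldt, *Monotone iterations for nonlinear equations with application to Gauss–Seidel methods*, SIAM J. Numer. Anal., 4 (1967), pp. 171–190.

[9] C. Reisinger and J. H. Witte, *On the use of policy iteration as an easy way of pricing American options*, arXiv:1012.4976, 2010.
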